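# RESTORING SLATER'S CONDITION IN BOUNDED ANALYTIC CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Slater's condition can be restored in every model with real-analytic convex or quasiconvex constraints, scalar or semidefinite, provided that the inputs range over a relatively compact subanalytic set and the feasible sets are nonempty and uniformly bounded. After an analytic reparametrisation of the input, an affine substitution for the decision variable and a rescaling of the constraints, the model is covered by finitely many analytic models, each satisfying Slater's condition at every point of a compact manifold. This describes all regions of stability and, for convex or quasiconvex objectives, gives bounded upper semicontinuous multipliers without any input constraint qualification. The theorem fails for $C^\infty$ constraints.

## 1. Introduction

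For a single convex program, the failure of Slater's condition can be repaired. One sets aside the constraints that vanish on the whole feasible set and restricts the variable accordingly. The remaining constraints are then strictly feasible. This is the basis of the theory of Ben-Israel, Ben-Tal and Zlobec [2] and of the facial reduction of Borwein and Wolkowicz [6].

Input optimisation [23] deals with families of programs, or *models*,

$$\operatorname{Min}_{(x)}\ f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\qquad \theta\in I. \tag{$P,\theta$}$$

Here $x\in R^n$ and $I\subset R^p$. We write $F(\theta)$, $\tilde F(\theta)$ and $\tilde f(\theta)$ for the feasible set, the optimal set and the optimal value. The repair can be made at each input $\theta$, but the repaired programs do not fit together. As $\theta\to\theta^*$, the feasible set may lose dimension and the multipliers may become unbounded. A constraint may also tend to zero while it continues to cut off a fixed part of $F(\theta^*)$.

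The usual response is to restrict the perturbations, first to regions of stability and then to special regions on which the multipliers behave well (see [12], [22]). Van Rooyen, Sears and Zlobec [17] obtain upper semicontinuous multipliers under an input constraint qualification (ICQ), or under lower semicontinuity of an auxiliary mapping. Their gradient conditions also require a unique saddle point. They leave open the extension to generalised convex functions. Later sensitivity results typically assume a qualification condition (see [4], [5]) or conditions on the minimal face and on ranks [20].

Our objective is to show that, for bounded analytic models, the repair can be made for all inputs together and survives passage to the limit. For scalar constraints, we find finitely many compact analytic manifolds $M$, and on each an identity

$$f^i\Big(c(s)+\sum_{j=1}^d\rho_j(s)\,y_j\,q_j(s),\ \pi(s)\Big)=\sigma_i(s)\,g^i(y,s),\qquad y\in R^d,\ s\in M. \tag{1.1}$$

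All the functions here are analytic, and the vectors $q_j(s)$ are orthonormal. The factors $\rho_j$ and $\sigma_i$ are locally monomials up to nonvanishing factors. Constraints that vanish identically are omitted. Each program $(P,\theta)$ is equivalent to one with constraints $g^i(\cdot,s)\le0$. The new constraints satisfy Slater's condition and define a bounded set at *every* $s\in M$, including the points at which some $\rho_j$ or $\sigma_i$ vanishes. The construction does not depend on the objective and assumes no stability.

We prove this for convex and quasiconvex constraints, which may be matrix-valued, and we show that the limit programs are unique up to equivalence (in Section 3). We then describe all regions of stability and characterise optimal inputs by bounded, upper semicontinuous multipliers (in Section 4). For bounded analytic quasiconvex models this gives an answer to the question in [17]. A gradient condition on an arbitrary region of stability follows for convex models (in Section 5), and examples close the paper.

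Several precedents should be mentioned. For one convex constraint $f(x)\le t$ of finite type, with $t$ decreasing to $\min f$, a rescaled polynomial limit is given by the normal form of Schulz [19]. Limit programs for singular perturbations are studied by Pervozvanskii and Gaitsgori [15]. Daniilidis and Drusvyatskiy [8] desingularise tame point-to-set mappings of one real parameter, without regularising the constraints that define them. Our normalisation uses John's ellipsoid [13] and a basis of maximal volume; related rescalings of linear and semidefinite descriptions appear in [18] and [7]. The form of the theorem is suggested by semistable reduction in algebraic geometry [1]. Convexity allows us to use only affine substitutions in $x$.

Finally, the result is an existence theorem. We give neither an algorithm nor a bound on the number of manifolds, and $\pi$ is in general not injective.

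## 2. Preliminaries

We allow $f^i$, $i\in\mathscr P$, to take values in the symmetric matrices of order $k_i$. Inequalities between matrices refer to the semidefinite order, and $A<0$ means that $A$ is negative definite. The usual models have all $k_i=1$. The closed unit ball is denoted by $\mathbb B$.

**2.1 DEFINITION.** The model $(P,\theta)$ is a *bounded analytic model* if:

(i) $I$ is subanalytic in $R^p$, its closure is a compact subset of an open set $\Omega$, and the constraints are real-analytic on $R^n\times\Omega$;

(ii) $w^Tf^i(\cdot,\theta)w$ is quasiconvex for all $i\in\mathscr P$, $\theta\in I$ and $w\in R^{k_i}$;

(iii) the sets $F(\theta)$, $\theta\in I$, are nonempty and lie in a common ball.

The model is *convex* if the functions in (ii) are convex. The objective is always assumed continuous on $R^n\times\Omega$.

Every semialgebraic set is subanalytic. Condition (iii) can be enforced by adding a constraint $\|x\|^2\le r^2$ and discarding the infeasible inputs. By (ii), each $F(\theta)$ is convex.

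**2.2 DEFINITION** (see [17]). Let $\theta^*\in S\subset I$. The set $S$ is a *region of stability* at $\theta^*$ if the restriction of $F$ to $S$ is lower semicontinuous at $\theta^*$. The input $\theta^*$ is *locally optimal* over $S$ if $\tilde f(\theta)\ge\tilde f(\theta^*)$ for all $\theta\in S$ near $\theta^*$.

By *definable* we mean globally subanalytic, and we use the following facts from [9]. Bounded subanalytic sets are definable, as are restrictions of analytic functions to compact subanalytic sets. First-order formulas built from definable sets give definable sets. A definable family of nonempty sets has a definable selection. Every definable set is a finite union of cells. A cell $X$ is locally closed and of pure dimension, and $\dim(\operatorname{cl}X\setminus X)<\dim X$.

An analytic function has *normal crossings* if, near each point and in suitable coordinates, it is a monomial times a nonvanishing analytic function. Its analytic factors then have the same form in the same coordinates. We recall two theorems of Hironaka.

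**2.3 THEOREM** [3, Theorem 0.1 and Corollary 4.9].

(i) *A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.*

(ii) *Let $h$ be analytic on a manifold $M$ and not identically zero on any component. Then there are a manifold $M'$ and a proper analytic surjection $\psi:M'\to M$, which is a local isomorphism on a dense open subset of $M'$, such that $h\circ\psi$ has normal crossings.*

We need them in the following form.

**2.4 LEMMA.** *Let $X\subset R^N$ be bounded and definable, and let $h$ be a polynomial without zeros on $X$. Then there are finitely many compact connected analytic manifolds $M$, with $\dim M\le\dim X$, dense open subanalytic subsets $M^\circ\subset M$ and analytic maps $\varphi:M\to R^N$, such that $X$ is the union of the sets $\varphi(M^\circ)$ and each $h\circ\varphi$ has normal crossings.*

PROOF. We may assume that $X$ is a cell, of dimension $q$. Take $\varphi:M\to\operatorname{cl}X$ from Theorem 2.3(i). A component of $M$ on which $\varphi$ has rank less than $q$ everywhere has an image of dimension less than $q$. Discard these components. The image of the others is closed and dense in $\operatorname{cl}X$, so it equals $\operatorname{cl}X$.

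On the remaining components, $\varphi$ is an immersion on a dense open set. Since $\operatorname{cl}X\setminus X$ is closed and has dimension less than $q$, the set $M^\circ=\varphi^{-1}(X)$ is open and dense. Now apply Theorem 2.3(ii) to $h\circ\varphi$, pull back $M^\circ$, and separate the components. ∎

The next two lemmas use analyticity in the decision variable.

**2.5 LEMMA.** *Let $W$ be an open box about $0\in R^q$, let $H$ be analytic on $R^d\times W$, and let $s^b$ be a monomial. If $|H(y,s)|\le C|s^b|$ on $\mathbb B\times W$, then $H/s^b$ extends analytically to $R^d\times W$.*

PROOF. Suppose that $b_1>0$. When $s_1=0$, the function $H(\cdot,s)$ vanishes on $\mathbb B$, and hence on $R^d$. So $H/s_1$ is analytic. By continuity it satisfies the hypothesis with $b_1$ reduced by one. Induction on the degree of the monomial completes the proof. ∎

**2.6 LEMMA.** *Let $h:R^d\to R$ be analytic, quasiconvex and not identically zero. If $h\le0$ on an open set $V$, then $h<0$ on $V$.*

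PROOF. Suppose that $h(y)=0$ for some $y\in V$. For all small $z$,

$$0=h(y)\le\max\{h(y+z),h(y-z)\}\le0.$$

Thus $h(y+z)h(y-z)=0$ for all small $z$. One of the two analytic factors must vanish identically, a contradiction. ∎

## 3. Resolutions of a model

We first specify the transformations that are allowed.

**3.1 DEFINITION.** A *Slater chart* of a bounded analytic model consists of an analytic manifold $M$, a subset $M^\circ$ with compact closure $K$, and analytic maps

$$\pi:M\to\Omega,\qquad x(y,s)=c(s)+T(s)y,\qquad g^i(y,s),\quad i\in\mathscr P.$$

Here $(y,s)\in R^d\times M$, and $g^i$ is a symmetric matrix of order $r_i\le k_i$. We put

$$G(s)=\{y:\ g^i(y,s)\le0,\ i\in\mathscr P\}$$

and require two properties.

(a) For $s\in M^\circ$, we have $\pi(s)\in I$, the map $x(\cdot,s)$ is a bijection onto the affine hull of $F(\pi(s))$, and

$$f^i(x(y,s),\pi(s))=B_i(s)\,g^i(y,s)\,B_i(s)^T,\qquad y\in R^d, \tag{3.1}$$

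for some $k_i\times r_i$ matrix $B_i(s)$ of rank $r_i$.

(b) For every $s\in K$, the set $G(s)$ is bounded, and $g^i(0,s)<0$ whenever $r_i>0$.

A *resolution* is a finite family of Slater charts whose sets $\pi(M^\circ)$ cover $I$.

If $r_i=0$, then (3.1) says that $f^i$ vanishes on the affine hull, and the constraint is omitted. If $r_i=k_i=1$, then (3.1) is a rescaling by a positive number. In all cases (a) gives

$$F(\pi(s))=x(G(s),s),\qquad s\in M^\circ. \tag{3.2}$$

The essential requirement is that (b) holds on the closure of $M^\circ$. The following is our main result.

**3.2 THEOREM.** *Every bounded analytic model has a resolution. The charts can be chosen with these further properties.*

(i) *$M$ is compact and connected, $\dim M\le\dim I$, and $M^\circ$ is open, dense and subanalytic. In particular $K=M$.*

(ii) *$\mathbb B\subset G(s)\subset d\,\mathbb B$ for every $s\in M$.*

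(iii) *$T=Q\operatorname{diag}(\rho)$ and $B_i=U_i\operatorname{diag}(\beta_i)$, where $Q$ and $U_i$ are analytic on $M$ with orthonormal columns. The entries of $\rho$ and of all the $\beta_i$ are analytic, and their product has normal crossings. The identity (3.1) holds for every $s\in M$.*

PROOF. The proof has four parts.

*Normalisation at one input.* Fix $\theta\in I$ and let $d=\dim F(\theta)$. By John's theorem [13], $F(\theta)$ contains a $d$-dimensional ellipsoid whose dilation by the factor $d$ about its centre contains $F(\theta)$. So there are $c\in R^n$ and $T=Q\operatorname{diag}(\rho)$, with $Q^TQ=\mathrm{Id}$ and all $\rho_j>0$, such that

$$c+T\mathbb B\subset F(\theta)\subset c+d\,T\mathbb B. \tag{3.3}$$

For each $i$, the set $\mathscr A=\{-f^i(x,\theta):x\in F(\theta)\}$ is compact and consists of positive semidefinite matrices. Among the bases of its linear span that are contained in $\mathscr A$, choose one, $A_1,\dots,A_l$, of maximal volume. By Cramer's rule, every element of $\mathscr A$ is a combination of the $A_j$ with coefficients in $[-1,1]$. It is therefore at most $A=A_1+\dots+A_l$.

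Let $r_i=\operatorname{rank}A$. Write $A=B_iB_i^T$, where $B_i=U_i\operatorname{diag}(\beta_i)$, the matrix $U_i$ has $r_i$ orthonormal columns, and $\beta_i$ has positive entries. Then

$$0\le-f^i(x,\theta)\le B_iB_i^T,\qquad x\in F(\theta). \tag{3.4}$$

Since $l\le k_i^2$, we also have

$$\min_{x\in F(\theta)}w^Tf^i(x,\theta)w\le-k_i^{-2}\,\|B_i^Tw\|^2,\qquad w\in R^{k_i}. \tag{3.5}$$

*Choice of the manifolds.* Conditions (3.3)–(3.5) involve the constraints only on a fixed compact set, so they are definable. Partition $I$ into finitely many definable sets, on each of which they can be satisfied with fixed $d,r_1,\dots,r_m$. On each such set, select $c,Q,\rho,U_i,\beta_i$ as definable functions of $\theta$. Let $X$ be the graph of the selection. It is bounded, by (3.3), (3.5) and Definition 2.1, and $\dim X\le\dim I$.

Apply Lemma 2.4 to $X$, taking for $h$ the product of all entries of $\rho,\beta_1,\dots,\beta_m$. On each resulting manifold $M$, the components of $\varphi$ are analytic functions

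$$\pi(s),\ c(s),\ Q(s),\ \rho(s),\ U_i(s),\ \beta_i(s).$$

For $s\in M^\circ$ they satisfy (3.3)–(3.5) with $\theta=\pi(s)$. The sets $\pi(M^\circ)$ cover $I$, and $\pi(M)\subset\operatorname{cl}I\subset\Omega$. Hence

$$H^i(y,s)=f^i(c(s)+T(s)y,\pi(s))$$

is analytic on $R^d\times M$.

*Division.* We omit the index $i$. Let $s\in M^\circ$ and $y\in\mathbb B$. By (3.3) and (3.4), $0\le-H\le BB^T$. Therefore $H$ annihilates the kernel of $U^T$, and

$$H=U(U^THU)U^T.$$

This identity extends to all $y$ by analyticity, and then to all $s$ by density.

For $s\in M^\circ$ and $y\in\mathbb B$ we also have $0\le-U^THU\le\operatorname{diag}(\beta)^2$. Hence, again by density,

$$|(U^THU)_{ab}(y,s)|\le|\beta_a(s)\beta_b(s)|,\qquad y\in\mathbb B,\ s\in M.$$

The function $\beta_a\beta_b$ has normal crossings. By Lemma 2.5,

$$g_{ab}=\frac{(U^THU)_{ab}}{\beta_a\beta_b}$$

extends analytically to $R^d\times M$; the local extensions agree because $M^\circ$ is dense. Thus $H=BgB^T$ everywhere. This proves (a), (i) and (iii).

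*Slater's condition.* Fix $i$ with $r_i>0$ and a nonzero $v\in R^{r_i}$, and put $h_s(y)=v^Tg^i(y,s)v$. For $s\in M^\circ$ we can write $v=B_i(s)^Tw$, so that $h_s=w^TH^i(\cdot,s)w$. By Definition 2.1(ii) and (3.3)–(3.5),

$$h_s\ \text{is quasiconvex},\qquad h_s\le0\ \text{on }\mathbb B,\qquad\min_{d\mathbb B}h_s\le-k_i^{-2}\|v\|^2.$$

All three properties are preserved under limits in $s$, so they hold for every $s\in M$. The third shows that $h_s$ is not identically zero. The first two show that $G(s)$ is convex and contains $\mathbb B$. Lemma 2.6 now gives

$$g^i(y,s)<0\quad\text{for every }y\in\operatorname{int}G(s),$$

and in particular for $y=0$.

An interior point $y$ of $G(s)$ therefore belongs to $G(s')$ for all $s'$ near $s$. Taking $s'\in M^\circ$ and using (3.2) and (3.3), we obtain $\|y\|\le d$. Since $G(s)$ is the closure of its interior, $G(s)\subset d\,\mathbb B$. This proves (b) and (ii). ∎

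We record some properties shared by all Slater charts.

**3.3 LEMMA.** *In a Slater chart of a bounded analytic model, the following hold for $s\in K$ and all $i$ with $r_i>0$.*

(i) *Each $v^Tg^i(\cdot,s)v$ is quasiconvex, and convex if the model is convex. Moreover, $g^i(\cdot,s)<0$ on the interior of $\{y:g^i(y,s)\le0\}$.*

(ii) *For some $\varepsilon>0$ independent of $s$, we have $g^i(0,s)\le-\varepsilon\,\mathrm{Id}$ and $\varepsilon\mathbb B\subset G(s)\subset\varepsilon^{-1}\mathbb B$.*

(iii) *$G$ is continuous on $K$ in the Hausdorff metric. It is locally Lipschitz if the model is convex.*

PROOF. The first claim of (i) follows from (3.1) by taking limits, and the second from Lemma 2.6.

In (ii), only the outer bound needs more than compactness. If it failed, there would be $s^\nu\to s$ in $K$ and $y^\nu\in G(s^\nu)$ with $\|y^\nu\|\to\infty$. The segments $[0,y^\nu]\subset G(s^\nu)$ would then accumulate on a ray contained in $G(s)$, contrary to (b).

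The mapping $G$ is closed and uniformly bounded. It is lower semicontinuous because, by (i), strictly feasible points are dense in $G(s)$. In the convex case we use Robinson's argument [16]. If $y\in G(s)$ and $s'\in K$ is near $s$, then $g^i(y,s')\le\delta\,\mathrm{Id}$ with $\delta=C\|s-s'\|$ in local coordinates. Convexity gives $\varepsilon y/(\varepsilon+\delta)\in G(s')$, and this point is within $\delta/\varepsilon^2$ of $y$. ∎

Resolutions are not unique. However, the limit constraints depend, up to equivalence, only on the sequence of inputs along which they are reached.

**3.4 THEOREM.** *Consider two Slater charts of a bounded analytic model, the second marked by primes. Suppose that $s^\nu\in M^\circ$ and $t^\nu\in M'^\circ$ satisfy $\pi(s^\nu)=\pi'(t^\nu)$, and that $s^\nu\to s^*$ and $t^\nu\to t^*$. Then $d=d'$ and $r_i=r_i'$, and there are an affine bijection $A$ of $R^d$ and nonsingular matrices $C_i$ such that, for all $y$,*

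$$x'(y,t^*)=x(Ay,s^*),\qquad g'^i(y,t^*)=C_i\,g^i(Ay,s^*)\,C_i^T. \tag{3.6}$$

PROOF. The maps $x(\cdot,s^\nu)$ and $x'(\cdot,t^\nu)$ parametrise the same affine hull, so they differ by an affine bijection $A^\nu$. By (3.1), the range of $B_i(s^\nu)$ contains the range of $f^i$ at every point of this hull, with equality at $x(0,s^\nu)$. The same is true in the second chart. So the two ranges coincide, and $B_i(s^\nu)=B_i'(t^\nu)C_i^\nu$ with $C_i^\nu$ nonsingular. Thus (3.6) holds at $(s^\nu,t^\nu)$ with $A^\nu$ and $C_i^\nu$.

Since $A^\nu$ maps $G'(t^\nu)$ onto $G(s^\nu)$, Lemma 3.3(ii) bounds $A^\nu$ and its inverse. Taking $y=(A^\nu)^{-1}0$ shows that $C_i^\nu g^i(0,s^\nu)(C_i^\nu)^T$ is bounded. As $g^i(0,s^\nu)\le-\varepsilon\,\mathrm{Id}$, the matrices $C_i^\nu$ are bounded. By symmetry, so are their inverses. A convergent subsequence gives (3.6). ∎

Along a path the normal form is particularly simple.

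**3.5 COROLLARY.** *Consider a bounded analytic model with scalar constraints. Let $\theta(t)$ be analytic near $0$, with $\theta(t)\in I$ for small $t>0$. Then there are integers $e\ge1$ and $a_j,b_i\ge0$, an analytic curve $c(\tau)$ and analytic orthonormal vectors $q_j(\tau)$ such that*

$$x(y,\tau)=c(\tau)+\sum_{j=1}^d\tau^{a_j}y_j\,q_j(\tau)$$

*parametrises the affine hull of $F(\theta(\tau^e))$ for small $\tau>0$. Each $f^i(x(y,\tau),\theta(\tau^e))$ either vanishes identically or equals $\tau^{b_i}g^i(y,\tau)$ with $g^i$ analytic. The system $g^i(y,0)\le0$ satisfies Slater's condition and has a bounded solution set.*

PROOF. Apply Theorem 3.2 to the model with input $t\in(0,\delta]$. In some chart, $\pi$ vanishes at a point $s^*$. This chart is one-dimensional and $\pi\ge0$ on it, so $\pi=\tau^e$ in a suitable coordinate centred at $s^*$. The set $M\setminus M^\circ$ is finite, being subanalytic and nowhere dense. Finally, absorb the nonvanishing factors of $\rho_j$ and $\beta_i^2$ into $y_j$ and $g^i$. ∎

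REMARK. Theorem 3.2 has two other immediate applications.

First, take the coefficients of the constraints, scaled to norm at most one, as the input. Then finitely many Slater charts cover *all* convex polynomial or semidefinite systems of a given size and degree whose feasible sets are nonempty subsets of $\mathbb B$.

Secondly, let $f^0$ be analytic and quasiconvex in $x$. Add the constraint $f^0(x,\theta)-\theta_0\le0$, and let $(\theta,\theta_0)$ range over the graph of $\tilde f$, which is bounded and definable. The feasible sets of this model are the optimal sets $\tilde F(\theta)$, so these too have a resolution. The added constraint is never strictly feasible, a familiar obstacle in bilevel programming [21].

## 4. Regions of stability and Lagrange multipliers

Fix a resolution. From now on, $M^\circ$ and $K$ denote the disjoint unions over its charts. For $s\in K$ we define the *shadow*

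$$\hat F(s)=x(G(s),s).$$

For $\theta^*\in S\subset I$ we put

$$S^\circ=\{s\in M^\circ:\pi(s)\in S\},\qquad E(S,\theta^*)=\{s\in\operatorname{cl}S^\circ:\pi(s)=\theta^*\}.$$

The set $S$ need not be subanalytic or connected.

**4.1 THEOREM.** *Consider a bounded analytic model and let $\theta^*\in S\subset I$. The Hausdorff limits of sequences $F(\theta^\nu)$, with $\theta^\nu\in S$ and $\theta^\nu\to\theta^*$, are exactly the shadows $\hat F(s)$, $s\in E(S,\theta^*)$. The set $S$ is a region of stability at $\theta^*$ if, and only if, all these shadows equal $F(\theta^*)$.*

PROOF. By Lemma 3.3, $\hat F$ is continuous on $K$, and by (3.2) it equals $F\circ\pi$ on $M^\circ$. Every sequence in $S$ lifts to $S^\circ$, and the lift has a subsequence converging in $K$. This proves the first claim. Since $F$ is closed and uniformly bounded, its lower semicontinuity at $\theta^*$ over $S$ is equivalent to Hausdorff continuity there. The second claim follows. ∎

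The next consequence is stated in the original variables. It shows that global input optimisation needs no more trial inputs, in order of magnitude, than it does under Slater's condition.

**4.2 COROLLARY.** *For a convex bounded analytic model there is a constant $C$ with the following property. For every $0<\eta\le1$ there is a set $I_\eta\subset I$ of at most $C\eta^{-p}$ inputs such that*

$$\min_{I_\eta}\tilde f\le\inf_I\tilde f+\ell\eta$$

*for every $\ell$ and every objective that is $\ell$-Lipschitz in $(x,\theta)$.*

PROOF. Use the charts of Theorem 3.2. By Lemma 3.3, $(\pi,\hat F)$ is Lipschitz on finitely many compact manifolds of dimension at most $p$. Take a net in $M^\circ$ whose mesh is a small multiple of $\eta$, and let $I_\eta$ be its image. For each $\theta\in I$ there is then $\theta'\in I_\eta$ such that $\|\theta-\theta'\|$ and the Hausdorff distance between $F(\theta)$ and $F(\theta')$ have sum at most $\eta$. ∎

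We turn to multipliers. Once a resolution is available, the arguments are the classical ones. Put

$$g^0(y,s)=f^0(x(y,s),\pi(s)),\qquad\tilde g(s)=\min_{y\in G(s)}g^0(y,s),$$

and let $\tilde G(s)$ be the set of minimisers. The function $\tilde g$ is continuous on $K$ and equals $\tilde f\circ\pi$ on $M^\circ$. The Lagrangian and its multiplier set are

$$L(y,u;s)=g^0(y,s)+\sum_{r_i>0}\operatorname{tr}\big(u_i\,g^i(y,s)\big),$$

$$\Lambda(s)=\{u:\ u_i\ge0,\ L(y,u;s)\ge\tilde g(s)\ \text{for all }y\in R^d\}.$$

In contrast with the restricted Lagrangian of [17], the variable $y$ is unrestricted. Constraints that become implicit equalities only in the limit keep their multipliers.

**4.3 THEOREM.** *Consider a convex bounded analytic model whose objective is convex in $x$.*

(i) *The sets $\Lambda(s)$ are nonempty, compact and uniformly bounded, and $\Lambda$ is upper semicontinuous on $K$.*

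(ii) *An input $\theta^*\in S\subset I$ is locally optimal over $S$ if, and only if, for every $s\in S^\circ$ with $\pi(s)$ in some neighbourhood $N(\theta^*)$ there is $u(s)\ge0$ such that*

$$L(y,u(s);s)\ge\tilde f(\theta^*)\quad\text{for all }y\in R^d.$$

*In that case any $u(s)\in\Lambda(s)$ will do.*

(iii) *If $f^0$ is analytic, the resolution can be chosen so that $\tilde G$ and $\Lambda$ have analytic selections on each manifold.*

PROOF. Slater's condition gives $\Lambda(s)\ne\varnothing$ (see [5]). Taking $y=0$, we obtain

$$\varepsilon\sum_i\operatorname{tr}u_i\le g^0(0,s)-\tilde g(s),\qquad u\in\Lambda(s),$$

which is a uniform bound. The graph of $\Lambda$ is closed because $L$ and $\tilde g$ are continuous. This proves (i).

If $\tilde f(\pi(s))\ge\tilde f(\theta^*)$, then every $u\in\Lambda(s)$ satisfies the inequality in (ii). Conversely, that inequality at $y\in\tilde G(s)$ gives $\tilde f(\pi(s))\ge\tilde f(\theta^*)$.

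For (iii), return to the proof of Theorem 3.2. The normalised program at $\theta$ is determined by the data selected there. Its pairs $(y,u)$ of optimal solutions and multipliers are the solutions of its Karush–Kuhn–Tucker conditions. They form a definable family, which is bounded by (i). Append a definable selection of them to the data before applying Lemma 2.4. The resulting analytic functions $y(s)$ and $u(s)$ are selections on $M^\circ$, and hence on $M$ by closedness. ∎

For quasiconvex constraints, this Lagrangian is inadequate even under Slater's condition. For instance, no multipliers exist for minimising $-x$ subject to $x^3\le0$ and $-1-x\le0$. We use instead the gauges

$$\mu^i(y,s)=\inf\{r>0:\ g^i(y/r,s)\le0\},$$

with $\mu^i=0$ for omitted constraints, and surrogate multipliers in the manner of Luenberger [14]. Let $\Delta$ be the unit simplex in $R^m$, and put

$$\mathscr U(s)=\Big\{u\in\Delta:\ \sum_iu_i\mu^i(y,s)\le1\ \Rightarrow\ g^0(y,s)\ge\tilde g(s)\Big\}.$$

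**4.4 THEOREM.** *Consider a bounded analytic model whose objective is quasiconvex in $x$.*

(i) *The sets $\mathscr U(s)$ are nonempty and compact, and $\mathscr U$ is upper semicontinuous on $K$.*

(ii) *An input $\theta^*\in S\subset I$ is locally optimal over $S$ if, and only if, for every $s\in S^\circ$ with $\pi(s)$ in some neighbourhood $N(\theta^*)$ there is $u\in\Delta$ such that*

$$\sum_iu_i\mu^i(y,s)\le1\ \Rightarrow\ g^0(y,s)\ge\tilde f(\theta^*).$$

(iii) *If the objective is convex in $x$, then Theorem 4.3(i) and (ii) hold with $\mu^i-1$ in place of $g^i$.*

PROOF. Each $\mu^i(\cdot,s)$ is the gauge of a closed convex neighbourhood of $0$. It is therefore finite, convex and positively homogeneous, and $G(s)=\{y:\mu^i(y,s)\le1,\ i\in\mathscr P\}$.

Suppose that $r_i>0$. If $r>\mu^i(y,s)$, then $g^i(y/r,s)<0$ by Lemma 3.3(i). If $0<r<\mu^i(y,s)$, then $g^i(y/r,s)\not\le0$. Both conditions are open in $(y,s)$, so $\mu^i$ is continuous on $R^d\times K$. Since $\mu^i(0,s)=0$, the proof of Theorem 4.3 now gives (iii).

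The set $V=\{y:g^0(y,s)<\tilde g(s)\}$ is open, convex and disjoint from $G(s)$. If it is empty, then $\mathscr U(s)=\Delta$. Otherwise the convex system $\mu^i<1$, $i\in\mathscr P$, has no solution in $V$. The theorem of the alternative in [10] gives $u\in\Delta$ with $\sum u_i\mu^i\ge1$ on $V$. By openness and homogeneity the inequality is strict, so $u\in\mathscr U(s)$.

Now let $s^\nu\to s$, $u^\nu\in\mathscr U(s^\nu)$ and $u^\nu\to u$. If $\sum u_i\mu^i(y,s)<1$, then $g^0(y,s^\nu)\ge\tilde g(s^\nu)$ for large $\nu$, and hence $g^0(y,s)\ge\tilde g(s)$. If the sum equals $1$, apply this to $\lambda y$ and let $\lambda\uparrow1$. So the graph of $\mathscr U$ is closed, which proves (i).

In (ii), necessity follows from (i). Sufficiency holds because every $y\in G(s)$ satisfies $\sum u_i\mu^i(y,s)\le1$. ∎

## 5. Necessary conditions for differentiable functions

On a resolution, Gol'shtein's marginal value formula [11] is available at every point. We include its short proof. Differences and gradients in $s$ are taken in local coordinates, and we write

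$$D(s^*,h)=\min_{y\in\tilde G(s^*)}\ \max_{u\in\Lambda(s^*)}\ \nabla_sL(y,u;s^*)\,h.$$

**5.1 THEOREM.** *Consider a convex bounded analytic model whose objective is continuously differentiable and convex in $x$. Let $s^\nu,s^*\in K$, $t_\nu\downarrow0$ and $(s^\nu-s^*)/t_\nu\to h$. Then*

$$\lim_{\nu\to\infty}\frac{\tilde g(s^\nu)-\tilde g(s^*)}{t_\nu}=D(s^*,h). \tag{5.1}$$

*If $\theta^*$ is locally optimal over a region of stability $S$ at $\theta^*$, then $D(s^*,h)\ge0$ whenever $s^*\in E(S,\theta^*)$ and the sequence $s^\nu$ lies in $S^\circ$.*

PROOF. Choose $y^\nu\in\tilde G(s^\nu)$ and $u^\nu\in\Lambda(s^\nu)$. For all $y\in\tilde G(s^*)$ and $u\in\Lambda(s^*)$, the saddle-point inequalities give

$$L(y^\nu,u;s^\nu)-L(y^\nu,u;s^*)\le\tilde g(s^\nu)-\tilde g(s^*)\le L(y,u^\nu;s^\nu)-L(y,u^\nu;s^*).$$

By Lemma 3.3 and Theorem 4.3, every subsequence has a further subsequence along which $y^\nu\to\bar y\in\tilde G(s^*)$ and $u^\nu\to\bar u\in\Lambda(s^*)$. Divide by $t_\nu$ and use the mean value theorem. Along this subsequence, the lower limit of the quotient in (5.1) is at least

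$$\max_u\nabla_sL(\bar y,u;s^*)h\ge D(s^*,h),$$

and its upper limit is at most

$$\min_y\nabla_sL(y,\bar u;s^*)h\le D(s^*,h).$$

This proves (5.1). For the last claim, Theorem 4.1 gives $\tilde g(s^*)=\tilde f(\theta^*)$. The quotients are therefore eventually non-negative. ∎

No ICQ, no continuity of an auxiliary mapping and no uniqueness of the saddle point is required. The strength of the condition does depend on the chart: an unnecessary substitution $s=\tau^2$ makes it vacuous at $\tau=0$. The characterisations in Section 4 are exact for every resolution.

## 6. Examples

In the first two examples we do not translate the Slater point to $y=0$.

**6.1 EXAMPLE.** Consider the linear model

$$\operatorname{Min}_{(x)}\ x_1-\tfrac12\theta_1\quad\text{s.t.}\quad-x_2\le0,\quad x_2-\theta_1x_1+\theta_2\le0,\quad-x_1\le0,\quad x_1-1\le0,$$

with $I=\{\theta:0\le2\theta_2\le\theta_1\le1\}$. At $\theta^*=0$ the feasible set is $[0,1]\times\{0\}$, and the first two constraints are implicit equalities.

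One chart consists of the point $\theta^*$. The other is

$$\theta=(s_1,s_1s_2),\qquad x=(y_1,s_1y_2),\qquad M^\circ=(0,1]\times[0,\tfrac12].$$

After division of the first two constraints by $s_1$, we obtain

$$-y_2\le0,\qquad y_2-y_1+s_2\le0,\qquad-y_1\le0,\qquad y_1-1\le0.$$

The point $y=(\frac34,\frac18)$ is a Slater point throughout $K$. The shadow at $s=(0,s_2)$ is $[s_2,1]\times\{0\}$. By Theorem 4.1, the regions of stability at $\theta^*$ are exactly the sets containing $\theta^*$ on which $\theta_2/\theta_1\to0$ as $\theta\to0$.

Take $S=\{(t,t^2):0\le t\le\frac12\}$, which lifts to $s=(t,t)$. At $s^*=0$ we find

$$\tilde G(s^*)=\{0\},\qquad\Lambda(s^*)=\{(\lambda,\lambda,1-\lambda,0):0\le\lambda\le1\}.$$

For $h=(1,1)$, this gives $D(s^*,h)=\max_\lambda(\lambda-\frac12)=\frac12$. Indeed $\tilde f(t,t^2)=t/2$, so $\theta^*$ is optimal over $S$.

The restricted Lagrangian of [17] omits the first two constraints. Its $\theta$-gradient is $(-\frac12,0)$, which has a negative product with the tangent $(1,0)$ of $S$. Thus the gradient conditions of [17] cannot be extended to this region of stability.

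**6.2 EXAMPLE.** Consider the constraints

$$x_1^2-x_2\le0,\qquad x_2^2-\theta x_1\le0,\qquad0\le\theta\le1.$$

Here $F(0)=\{0\}$. The substitution $\theta=s^3$, $x=(sy_1,s^2y_2)$, followed by division by $s^2$ and $s^4$, gives

$$y_1^2-y_2\le0,\qquad y_2^2-y_1\le0,$$

with the Slater point $(\frac12,\frac12)$. The diameter of $F(\theta)$ has order $\theta^{1/3}$. So the reparametrisation of the input cannot be avoided, even for quadratic constraints and one input.

**6.3 EXAMPLE.** Analyticity cannot be weakened to infinite differentiability. Let $\phi$ be an even convex $C^\infty$ function equal to $e^{-1/x^2}$ for small $x\ne0$. Consider

$$f^1(x,\theta)=\phi(x)-\theta\le0,\qquad0\le\theta\le1.$$

Then $F(\theta)=[-a,a]$, where $\phi(a)=\theta$.

Suppose that a resolution existed, even with merely continuous maps. Some chart would cover a sequence of positive inputs tending to $0$. The bounds in Lemma 3.3(ii) use only continuity and convexity, so they would still hold. The points $y$ corresponding to $x=2a$ would then be bounded, and so would the values of $g^1$ at them. The minimum of $g^1$, which corresponds to $x=0$, would be at most $-\varepsilon$. Hence the ratio

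$$\frac{f^1(2a,\theta)}{|f^1(0,\theta)|}=e^{3/(4a^2)}-1$$

would remain bounded along a sequence $a\to0$, which is false.
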